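\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}

\title{A Second-Moment Proof of the Convergence Rate of Online Physical Watermark Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Liu, Mo, Yan, Xie and Johansson for online physical watermark design. The setting is theirs: a stable, minimal and diagonalizable linear Gaussian system, not attacked during learning, with a known number of modes, a nonsingular output noise covariance and a unique optimal watermark. We first restate their algorithm and fix the details left implicit, chiefly a consistent numbering of the estimated modes. For an exploration covariance decaying as $k^{-\beta}$, $0<\beta<1$, we then prove that the errors in the estimated optimal watermark covariance and in the detection statistic are almost surely $O(k^{-(1-\beta)/2})$, up to powers of $\log k$. This implies the original theorem, which allows a factor $k^\epsilon$. No martingale limit theorem or martingale inequality is used. The two averages that drive the algorithm have weakly correlated terms, and one classical dyadic estimate, proved here in a few lines, handles both.
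\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{yber}-Physical Systems act on measurements that arrive over a network, and an adversary who controls the network can replace them by an old recording. In steady state the recording has the same statistics as genuine data. Physical watermarking exposes such a replay attack by adding a private random input, to which a recording cannot respond.

However, both the best watermark and the matching detector depend on the plant. When the plant is unknown, the watermark must also serve to identify it. These two roles conflict, because the best watermark typically excites only one input direction.

\subsection*{Literature Review}
Mo and Sinopoli~\cite{mo2009} proposed watermarking as a defense against replay attacks. The trade-off between detection and control cost was optimized in~\cite{mo2014,mo2015}, and Satchidanandan and Kumar~\cite{sk2017} studied more general sensor attacks. For unknown plants, Liu~\textit{et al.}~\cite{liu2018} introduced an online design with vanishing exploration and proved its consistency. Liu, Mo, Yan, Xie and Johansson~\cite{liu2020} then established almost sure rates for the watermark and the detector. Their Theorem~3 is our subject, and theirs is the only earlier proof of it that we know. It rests on a strong law for matrix martingales, derived from a lemma of Chow~\cite{chow1967}. Lu and Mo~\cite{lu2021} later analyzed a related estimator in linear-quadratic control, again through a martingale strong law.

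Strong laws can also be obtained from second moments alone. The dyadic method for doing so is due to Rademacher~\cite{rademacher} and Menshov~\cite{menshov}, and G\'al and Koksma~\cite{gal} developed it for non-orthogonal sequences. Ninness~\cite{ninness} proved strong laws of this type with a view to system identification. Our Lemma~\ref{lemma:dyadic} is an instance of this classical method, and we claim no novelty for it.

\subsection*{Contributions}
We aim to prove \cite[Theorem~3]{liu2020}, under its assumptions and with the conventions of Section~\ref{sec:algorithm}, by more elementary means. The model, the algorithm and the exponent all come from~\cite{liu2020}. The contributions are as follows:
\begin{enumerate}
\item The two martingale constructions of~\cite{liu2020}, and the limit theorem behind them, are replaced by two short covariance computations and one fully proved lemma.
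\item No calculus of growth classes is needed. Ordinary $O(\cdot)$ estimates suffice, and they sharpen the factor $k^\epsilon$ to a power of $\log k$.
\end{enumerate}

\subsection*{Outline of the Paper}
Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:known} describes the design for a known plant. Section~\ref{sec:unknown} states the online algorithm and the theorem. Section~\ref{sec:conclusion} concludes, and the appendix proves the theorem.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\otimes$ for the Kronecker product. The transpose, conjugate transpose, pseudo-inverse and adjugate of $M$ are $M^T$, $M^{\mathsf H}$, $M^+$ and $\adj M$. The letter $c$ stands for deterministic constants that may change from line to line. The relation $a_k=O(r_k)$ means $\limsup_k\|a_k\|/r_k<\infty$, where the bound may depend on the sample path. A map is called smooth if it is continuously differentiable in the real and imaginary parts of its arguments. We set $0^0=1$.

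\section{Problem Formulation}
\label{sec:problem}
The plant is
\begin{align}
x_k=Ax_{k-1}+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0,
\end{align}
with state $x_k\in\mathbb R^n$, output $y_k\in\mathbb R^m$ and watermark $\phi_k\in\mathbb R^p$. The vectors $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $x_{-1}\sim\mathcal N(0,\Sigma)$ are mutually independent, and $\Sigma=A\Sigma A^T+Q$.

With the Markov parameters $H_\tau\triangleq CA^\tau B$, the output splits as
\begin{align}
y_k=\varphi_k+\vartheta_k,\qquad \varphi_k\triangleq\sum_{s=0}^kH_{k-s}\phi_s,
\label{eq:split}
\end{align}
where $\vartheta_k$ is the output that the same noises would produce without a watermark. It is a stationary zero mean Gaussian process with
\begin{align}
\E\,\vartheta_t\vartheta_t^T=\mathcal W\triangleq C\Sigma C^T+R,\qquad
\E\,\vartheta_t\vartheta_s^T=CA^{t-s}\Sigma C^T\quad(s<t).
\label{eq:cov}
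\end{align}

\begin{assumption}
\label{as:1}
All eigenvalues of $A$ lie in the open unit disk, the pair $(A,B)$ is controllable, the pair $(A,C)$ is observable, and $\mathcal W>0$.
\end{assumption}

The condition $\mathcal W>0$ is implicit in~\cite{liu2020}, where the detector and the design problem are both defined through $\mathcal W^{-1}$.

\section{Watermark Design for Systems with Known Parameters}
\label{sec:known}
This section defines the quantities that the online algorithm has to learn. Their interpretation is explained in~\cite{liu2020} and plays no role in the proof. Fix a budget $\delta>0$ and a cost matrix
\begin{align*}
X=\begin{bmatrix}X_{yy}&X_{y\phi}\\X_{\phi y}&X_{\phi\phi}\end{bmatrix}>0,
\end{align*}
whose smallest eigenvalue we call $\mu$. Put
\begin{align}
\mathcal P\triangleq\sum_{\tau\ge0}H_\tau^T\mathcal W^{-1}H_\tau,\qquad
\mathcal X\triangleq\begin{bmatrix}H_0\\I\end{bmatrix}^TX\begin{bmatrix}H_0\\I\end{bmatrix}+\sum_{\tau\ge1}H_\tau^TX_{yy}H_\tau\ \ge\ \mu I.
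\label{eq:PX}
\end{align}
The optimal watermark covariance $U_*$ solves
\begin{align}
\text{maximize }\tr(U\mathcal P)\quad\text{subject to }U\ge0,\ \tr(U\mathcal X)\le\delta,
\label{eq:opt}
\end{align}
and the Neyman--Pearson statistic for detecting a replay is
\begin{align}
g_k\triangleq\vartheta_k^T\mathcal W^{-1}\vartheta_k-y_k^T(\mathcal W+\mathcal U)^{-1}y_k,\qquad
\mathcal U\triangleq\sum_{\tau\ge0}H_\tau U_*H_\tau^T.
\label{eq:g}
\end{align}

Problem~\eqref{eq:opt} is known to have a rank-one solution~\cite{mo2014,liu2020}. The usual duality argument gives it in a form whose smoothness is evident.

\begin{lemma}
\label{lemma:opt}
Consider the pairs $(\mathcal P,\mathcal X)$ of real symmetric matrices such that $\mathcal X>0$ and the largest eigenvalue $\sigma$ of $\mathcal X^{-1}\mathcal P$ is positive and simple. They form an open set, on which the solution of~\eqref{eq:opt} is unique and smooth.
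\end{lemma}
\begin{proof}
The matrix $N=\sigma\mathcal X-\mathcal P$ is congruent to $\sigma I-\mathcal X^{-1/2}\mathcal P\mathcal X^{-1/2}$. Hence $N\ge0$, its kernel is spanned by one vector $z$, and $\adj N$ is a positive multiple of $zz^T$. Every feasible $U$ satisfies
\begin{align*}
\tr(U\mathcal P)=\sigma\tr(U\mathcal X)-\tr(UN)\le\sigma\delta,
\end{align*}
with equality exactly when $\tr(U\mathcal X)=\delta$ and $U$ is a multiple of $zz^T$. The solution is therefore $\delta\adj N/\tr(\mathcal X\adj N)$. Openness follows from the continuity of eigenvalues. Smoothness follows from the implicit function theorem, by which a simple root of a polynomial is a smooth function of the coefficients.
\end{proof}

\section{Watermark Design for Systems with Unknown Parameters}
\label{sec:unknown}
We now recall the algorithm of~\cite{liu2020} and then state the theorem. The remaining hypotheses of that paper are the following.

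\begin{assumption}
\label{as:2}
The matrix $A$ is diagonalizable, and the largest eigenvalue of $\mathcal X^{-1}\mathcal P$ is simple. No attack occurs during learning. The operator knows $X$, $\delta$ and the number $\tilde n$ of distinct eigenvalues $\lambda_1,\dots,\lambda_{\tilde n}$ of $A$.
\end{assumption}

\begin{lemma}
\label{lemma:modes}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there are nonzero matrices $\Omega_i$ such that $H_\tau=\sum_{i=1}^{\tilde n}\lambda_i^\tau\Omega_i$ for all $\tau\ge0$.
\end{lemma}
\begin{proof}
Take $\Omega_i=CE_iB$, where $E_i\ne0$ is the spectral projection of $A$ for $\lambda_i$. If $\Omega_i=0$, then $CA^aE_iA^bB=\lambda_i^{a+b}\Omega_i=0$ for all $a,b\ge0$. Observability and controllability would then force $E_i=0$.
\end{proof}

Since the Vandermonde matrix of the $\lambda_i$ is invertible, some $H_\tau$ is nonzero. Thus $\mathcal P\ge0$ is nonzero, and Lemma~\ref{lemma:opt} applies to the true pair $(\mathcal P,\mathcal X)$.

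\subsection{The Online Algorithm}
\label{sec:algorithm}
Algorithm~\ref{alg} lists the steps, and the formulas follow it.

\begin{algorithm}[ht]
\caption{Online watermark design of~\cite{liu2020}}
\label{alg}
\begin{algorithmic}[1]
\State $\mathcal P_{-1}\gets I$, $\mathcal X_{-1}\gets X_{\phi\phi}$, $\hat\varphi_{-1,i}\gets0$
\For{$k=0,1,2,\dots$}
\State Apply the watermark~\eqref{eq:phi} and measure $y_k$
\State Compute $H_{k,\tau}$ and the polynomial $p_k$ by~\eqref{eq:Hest} and~\eqref{eq:alpha}
\If{all roots of $p_k$ lie in the open unit disk}
\State Evaluate \eqref{eq:Omega}--\eqref{eq:West} and update $\mathcal P_k$, $\mathcal X_k$, $\mathcal U_k$
\EndIf
\State Compute $\hat g_k$ by~\eqref{eq:gest}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection*{Generation of $\phi_k$}
Let $U_{k,*}$ solve~\eqref{eq:opt} for the pair $(\mathcal P_{k-1},\mathcal X_{k-1})$, and set
\begin{align}
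U_k\triangleq U_{k,*}+\delta(k+1)^{-\beta}I,\qquad \phi_k\triangleq U_k^{1/2}\zeta_k.
\label{eq:phi}
\end{align}
The $\zeta_k\sim\mathcal N(0,I)$ are independent of each other, of the noises and of $x_{-1}$.

\subsection*{Inference on $H_\tau$, $\lambda_i$ and $\Omega_i$}
For $0\le\tau\le3\tilde n-2$, let
\begin{align}
H_{k,\tau}\triangleq\frac1{k-\tau+1}\sum_{t=0}^{k-\tau}y_{t+\tau}\phi_t^TU_t^{-1}.
\label{eq:Hest}
\end{align}
For $0\le j\le\tilde n$, stack $H_{k,j},\dots,H_{k,j+2\tilde n-2}$ vertically into $\mathcal H_{k,j}$. The coefficients of $p_k(x)=x^{\tilde n}+\sum_{j<\tilde n}\alpha_{k,j}x^j$ are
\begin{align}
[\alpha_{k,j}]_{0\le j<\tilde n}\triangleq-\Xi_k^{-1}\big[\tr(\mathcal H_{k,j}^T\mathcal H_{k,\tilde n})\big]_{0\le j<\tilde n},\qquad
\Xi_k\triangleq\big[\tr(\mathcal H_{k,j}^T\mathcal H_{k,l})\big]_{0\le j,l<\tilde n}.
\label{eq:alpha}
\end{align}
Let $\lambda_{k,1},\dots,\lambda_{k,\tilde n}$ be the roots of $p_k$. Let $V_k=[\lambda_{k,i}^\tau]$ have rows $0\le\tau\le3\tilde n-2$ and columns $1\le i\le\tilde n$, and set
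\begin{align}
\begin{bmatrix}\Omega_{k,1}\\\vdots\\\Omega_{k,\tilde n}\end{bmatrix}\triangleq(V_k^+\otimes I_m)\begin{bmatrix}H_{k,0}\\\vdots\\H_{k,3\tilde n-2}\end{bmatrix}.
\label{eq:Omega}
\end{align}

\subsection*{Inference on $\vartheta_k$ and $\mathcal W$}
The response to the watermark is tracked mode by mode and subtracted from the output:
\begin{gather}
\hat\varphi_{k,i}\triangleq\lambda_{k,i}\hat\varphi_{k-1,i}+\Omega_{k,i}\phi_k,\qquad
\hat\vartheta_k\triangleq y_k-\re\sum_i\hat\varphi_{k,i},\label{eq:filter}\\
\mathcal W_k\triangleq\frac1{k+1}\sum_{t=0}^k\hat\vartheta_t\hat\vartheta_t^T.\label{eq:West}
\end{gather}

\subsection*{Inference on $\mathcal P$, $\mathcal X$, $\mathcal U$ and $g_k$}
Put $\hat H_{k,\tau}\triangleq\sum_i\lambda_{k,i}^\tau\Omega_{k,i}$ for all $\tau\ge0$. These matrices are real, because conjugation permutes the roots of $p_k$ and, by~\eqref{eq:Omega}, permutes the $\Omega_{k,i}$ in the same way. The estimates $\mathcal P_k$, $\mathcal X_k$, $\mathcal U_k$ are obtained from~\eqref{eq:PX} and~\eqref{eq:g} by writing $\hat H_{k,\tau}$, $\mathcal W_k$, $U_{k,*}$ for $H_\tau$, $\mathcal W$, $U_*$. The series are summed by the identity
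\begin{align}
\sum_{\tau\ge0}\hat H_{k,\tau}^TM\hat H_{k,\tau}=\sum_{i,j}\frac{\Omega_{k,i}^TM\Omega_{k,j}}{1-\lambda_{k,i}\lambda_{k,j}}
\label{eq:geometric}
\end{align}
and its analogue with the transposes on the right. Finally,
\begin{align}
\hat g_k\triangleq\hat\vartheta_k^T\mathcal W_k^{-1}\hat\vartheta_k-y_k^T(\mathcal W_k+\mathcal U_k)^{-1}y_k.
\label{eq:gest}
\end{align}

\subsection*{Conventions}
The following details are not spelled out in~\cite{liu2020}. We regard them as part of the algorithm.
\begin{enumerate}
\item A quantity whose update is skipped or undefined keeps its previous value, which is initially zero unless specified. Ties are broken by a fixed measurable rule.
\item The roots are numbered consistently: if they converge as a set to $\tilde n$ distinct points, then each sequence $(\lambda_{k,i})_k$ converges. One such rule is to minimize $\sum_i|\lambda_{k,i}-\lambda_{k-1,i}|$.
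\item The sum $\sum_i\hat\varphi_{k,i}$ is treated as real in~\cite{liu2020}. The real part in~\eqref{eq:filter} changes nothing when it is.
\end{enumerate}

\begin{remark}
The second convention is used tacitly in~\cite{liu2020}, whose proof asserts $\lambda_{k,i}\to\lambda_i$ for each $i$. Recursion~\eqref{eq:filter} depends on it. If $\tilde n=2$ and the labels were exchanged at every step, then even exact parameters would give $\phi_{k-1}$ the weight $\lambda_1\Omega_2+\lambda_2\Omega_1$ in place of $H_1$.
\end{remark}

\subsection{Algorithm Properties}
\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $0<\beta<1$, and put $\gamma=(1-\beta)/2$. For the algorithm of Section~\ref{sec:algorithm}, almost surely,
\begin{align}
U_{k,*}-U_*=O(k^{-\gamma}\log^4k),\qquad \hat g_k-g_k=O(k^{-\gamma}\log^6k).
\label{eq:main}
\end{align}
In particular, the conclusion of \cite[Theorem~3]{liu2020} holds: almost surely, for every $\epsilon>0$,
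\begin{align*}
\lim_{k\to\infty}\frac{U_{k,*}-U_*}{k^{-\gamma+\epsilon}}=0,\qquad\lim_{k\to\infty}\frac{\hat g_k-g_k}{k^{-\gamma+\epsilon}}=0.
\end{align*}
\end{theorem}

The proof is in the appendix. Adding the exploration term in~\eqref{eq:phi} also recovers \cite[Corollary~1]{liu2020}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, $U_k-U_*=O(k^{-\gamma}\log^4k+k^{-\beta})$ almost surely.
\end{corollary}

\begin{remark}
The proof has to control two averages, those of $y_{t+\tau}\phi_t^TU_t^{-1}$ and of $\vartheta_t\vartheta_t^T$. In general, the centered terms of neither are martingale differences. In~\cite{liu2020} the first sum is split into $\tau+1$ interleaved martingales and then reassembled. The second is rewritten, by means of a Lyapunov operator, as a martingale plus a remainder that obeys a matrix recursion. Chow's lemma is then brought to bear on the martingales.

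These steps become unnecessary if one asks only for small correlations. The terms of the first average are uncorrelated beyond lag $\tau$, and those of the second decorrelate geometrically. The a priori bounds on $U_k$, and the deterministic propagation of errors through the formulas of the algorithm, follow the plan of~\cite{liu2018,liu2020}. They are proved again in the appendix, so that no result of those papers is assumed.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Under the hypotheses of~\cite{liu2020}, and with its implicit conventions made explicit, we have derived the almost sure rate of online watermark design from one second-moment estimate. The same argument replaces $k^\epsilon$ by powers of $\log k$. We have not optimized these powers, and we do not prove a matching lower bound.

\appendices
\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Preliminary Results}
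We pass from expectations to sample paths through a single observation. If $Z_j\ge0$ and $\sup_j\E Z_j<\infty$, then $\sum_{j\ge1}Z_j/j^2$ has finite mean, and so
\begin{align}
Z_j=O(j^2)\quad\text{a.s.}
\label{eq:basic}
\end{align}

\begin{lemma}
\label{lemma:dyadic}
Let $\nu\ge0$, and let $\xi_0,\xi_1,\dots$ be real square integrable random variables with $\sum_{s=0}^t|\E\,\xi_s\xi_t|\le c(t+1)^\nu$ for all $t$. Then
\begin{align*}
\frac1k\sum_{t<k}\xi_t=O\big(k^{-(1-\nu)/2}\log^2k\big)\quad\text{a.s.}
\end{align*}
\end{lemma}
\begin{proof}
For a set $J$ of integers in $[0,2^r)$, the sum $S_J=\sum_{t\in J}\xi_t$ satisfies
\begin{align*}
\E S_J^2\le2\sum_{t\in J}\sum_{s\le t}|\E\,\xi_s\xi_t|\le c\,|J|\,2^{r\nu}.
\end{align*}
For each $l=0,\dots,r-1$, cut $[0,2^r)$ into consecutive blocks of length $2^l$. Let $T_r$ be the sum of $S_J^2$ over the blocks of all $r$ partitions. Then $\E T_r\le c\,r2^{r(1+\nu)}$, so~\eqref{eq:basic} gives $T_r=O(r^32^{r(1+\nu)})$ almost surely. If $2^{r-1}\le k<2^r$, the binary expansion of $k$ splits $[0,k)$ into at most $r$ of these blocks. By the Cauchy--Schwarz inequality,
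\begin{equation*}
S_{[0,k)}^2\le rT_r=O(k^{1+\nu}\log^4k).\qedhere
\end{equation*}
\end{proof}

\subsection*{Boundedness of $U_k$ and Growth of the Signals}
Each $\mathcal X_k$ either equals $X_{\phi\phi}$ or has the form~\eqref{eq:PX} with real matrices in place of the $H_\tau$. Hence $\mathcal X_k\ge\mu I$ and $\tr U_{k,*}\le\delta/\mu$, however poor the estimates are. It follows that
\begin{align}
\delta(k+1)^{-\beta}I\le U_k\le cI.
\label{eq:Ubound}
\end{align}
Fix $\rho$ with $\max_i|\lambda_i|<\rho<1$. Put $\varphi_{k,i}=\sum_{s=0}^k\lambda_i^{k-s}\Omega_i\phi_s$, so that $\varphi_k=\sum_i\varphi_{k,i}$, and put $\eta_s=\|\zeta_s\|+\|\vartheta_s\|$. By~\eqref{eq:split} and~\eqref{eq:Ubound},
\begin{align*}
\|\phi_k\|,\ \|\varphi_{k,i}\|,\ \|\vartheta_k\|,\ \|y_k\|\ \le\ c\sum_{s=0}^k\rho^{k-s}\eta_s.
\end{align*}
The $\eta_s$ are identically distributed, and $\E e^{\eta_s}<\infty$ because $\zeta_s$ and $\vartheta_s$ are Gaussian. Minkowski's inequality gives $\sup_k\E\|y_k\|^4<\infty$. Moreover, \eqref{eq:basic} applied to $e^{\eta_s}$ gives $\eta_s=O(\log s)$, and hence
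\begin{align}
\phi_k,\ \varphi_{k,i},\ \vartheta_k,\ y_k=O(\log k)\quad\text{a.s.}
\label{eq:growth}
\end{align}

\subsection*{Convergence of the Two Averages}
\begin{lemma}
\label{lemma:averages}
Almost surely, for $0\le\tau\le3\tilde n-2$,
\begin{align*}
H_{k,\tau}-H_\tau=O(k^{-\gamma}\log^2k),\qquad
\frac1{k+1}\sum_{t=0}^k\vartheta_t\vartheta_t^T-\mathcal W=O(k^{-1/2}\log^2k).
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal G_t$ be the $\sigma$-algebra generated by $\zeta_0,\dots,\zeta_{t-1}$ and the entire process $\vartheta$. By induction, $U_t$ and all $\phi_s,y_s$ with $s<t$ are $\mathcal G_t$-measurable, whereas $\zeta_t$ is independent of $\mathcal G_t$. Put $\psi_t=U_t^{-1}\phi_t=U_t^{-1/2}\zeta_t$. Then
\begin{align*}
\E(\vartheta_{t+\tau}\psi_t^T\mid\mathcal G_t)=0,\qquad
\E(\phi_t\psi_t^T\mid\mathcal G_t)=I,\qquad
\E(\phi_s\psi_t^T\mid\mathcal G_t)=0\quad(s\ne t).
\end{align*}
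For the last identity, condition first on $\mathcal G_{\max(s,t)}$, given which the earlier factor is known and the later one has mean zero. By~\eqref{eq:split}, any fixed entry $\xi_t$ of $y_{t+\tau}\psi_t^T-H_\tau$ thus satisfies $\E(\xi_t\mid\mathcal G_t)=0$.

By~\eqref{eq:Ubound}, $\|\psi_t\|^2\le\delta^{-1}(t+1)^\beta\|\zeta_t\|^2$. The bounded fourth moments of $y_{t+\tau}$ and $\zeta_t$ then give $\E\xi_t^2\le c(t+1)^\beta$, and so $|\E\,\xi_s\xi_t|\le c(t+1)^\beta$ for $s\le t$. If $s<t-\tau$, then $\xi_s$ is $\mathcal G_t$-measurable and $\E\,\xi_s\xi_t=0$. Lemma~\ref{lemma:dyadic} with $\nu=\beta$ proves the first claim.

Now let $\xi_t$ be the $(a,b)$ entry of $\vartheta_t\vartheta_t^T-\mathcal W$. For $s\le t$, the matrix $\Gamma=\E\,\vartheta_t\vartheta_s^T$ has norm at most $c\rho^{t-s}$ by~\eqref{eq:cov}. For jointly Gaussian zero mean variables, Isserlis' formula~\cite{isserlis} states that
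\begin{align*}
\operatorname{Cov}(z_1z_2,z_3z_4)=\E(z_1z_3)\E(z_2z_4)+\E(z_1z_4)\E(z_2z_3).
\end{align*}
Hence $|\E\,\xi_s\xi_t|=|\Gamma_{aa}\Gamma_{bb}+\Gamma_{ab}\Gamma_{ba}|\le c\rho^{2(t-s)}$. Lemma~\ref{lemma:dyadic} with $\nu=0$ proves the second claim.
\end{proof}

The rest of the proof is deterministic. Fix a sample path on which~\eqref{eq:growth} and Lemma~\ref{lemma:averages} hold. We repeatedly use that smooth maps preserve rates: if $f$ is smooth near $a$ and $a_k-a=O(r_k)$ with $r_k\to0$, then $f(a_k)$ is defined for large $k$ and $f(a_k)-f(a)=O(r_k)$.

\subsection*{Convergence of $\lambda_{k,i}$ and $\Omega_{k,i}$}
We check that~\eqref{eq:alpha} and~\eqref{eq:Omega} are exact and smooth at the true Markov parameters. Let $\mathcal H_j$ be the stack of $H_j,\dots,H_{j+2\tilde n-2}$. By Lemma~\ref{lemma:modes}, for a polynomial $q(x)=\sum_jq_jx^j$ the blocks of $\sum_jq_j\mathcal H_j$ are
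\begin{align*}
\sum_i\lambda_i^\tau q(\lambda_i)\Omega_i,\qquad0\le\tau\le2\tilde n-2.
\end{align*}
The Vandermonde matrix of the $\lambda_i$ is invertible and the $\Omega_i$ are nonzero. These blocks therefore all vanish if and only if $q$ is divisible by the real polynomial $p_*(x)=\prod_i(x-\lambda_i)$. Taking $\deg q<\tilde n$ shows that $\mathcal H_0,\dots,\mathcal H_{\tilde n-1}$ are linearly independent, so their Gram matrix is invertible and~\eqref{eq:alpha} is smooth there. Taking $q=p_*$ shows that~\eqref{eq:alpha} returns the coefficients of $p_*$.

The roots of $p_*$ are simple, so they depend smoothly on the coefficients. The matrix $V=[\lambda_i^\tau]$ has full column rank, so $V^+=(V^{\mathsf H}V)^{-1}V^{\mathsf H}$ is smooth near it, and~\eqref{eq:Omega} returns the $\Omega_i$. Lemma~\ref{lemma:averages} now shows that for all large $k$ the polynomial $p_k$ is defined and passes the test of Algorithm~\ref{alg}. Since its roots are numbered consistently, we may index the $\lambda_i$ on this path so that $\lambda_{k,i}\to\lambda_i$. Then
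\begin{align}
\lambda_{k,i}-\lambda_i,\ \ \Omega_{k,i}-\Omega_i=O(k^{-\gamma}\log^2k).
\label{eq:moderate}
\end{align}

\subsection*{Convergence of $\hat\vartheta_k$ and $\mathcal W_k$}
Fix $i$, and put $e_k=\hat\varphi_{k,i}-\varphi_{k,i}$ and $d_k=k^{-\gamma}\log^3k$. For large $k$, \eqref{eq:filter}, \eqref{eq:growth} and~\eqref{eq:moderate} give
\begin{align*}
e_k=\lambda_{k,i}e_{k-1}+(\lambda_{k,i}-\lambda_i)\varphi_{k-1,i}+(\Omega_{k,i}-\Omega_i)\phi_k=\lambda_{k,i}e_{k-1}+O(d_k).
\end{align*}
Since $|\lambda_{k,i}|\,d_{k-1}/d_k\to|\lambda_i|<\rho$, the ratio $u_k=\|e_k\|/d_k$ eventually satisfies $u_k\le\rho u_{k-1}+O(1)$, and is therefore bounded. Summing over $i$ and taking real parts gives
\begin{align}
\hat\vartheta_k-\vartheta_k=O(k^{-\gamma}\log^3k).
\label{eq:thetarate}
\end{align}
By~\eqref{eq:growth}, it follows that $\hat\vartheta_t\hat\vartheta_t^T-\vartheta_t\vartheta_t^T=O(t^{-\gamma}\log^4t)$. Averaging over $t\le k$ preserves this order because $\gamma<1$, and any finite number of initial terms contributes only $O(1/k)$. Since $\gamma<1/2$, Lemma~\ref{lemma:averages} yields
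\begin{align}
\mathcal W_k-\mathcal W=O(k^{-\gamma}\log^4k).
\label{eq:Wrate}
\end{align}

\subsection*{Convergence of $U_{k,*}$ and $\hat g_k$}
By~\eqref{eq:Wrate}, $\mathcal W_k$ is eventually invertible, so $\mathcal P_k$ and $\mathcal X_k$ are updated at all large times. By~\eqref{eq:geometric}, these real symmetric matrices are functions of the $\lambda_{k,i}$, the $\Omega_{k,i}$ and $\mathcal W_k$ that are smooth at the true parameters, where they equal $\mathcal P$ and $\mathcal X$. Thus~\eqref{eq:moderate}, \eqref{eq:Wrate} and Lemma~\ref{lemma:opt} give
\begin{align*}
U_{k,*}-U_*=O(k^{-\gamma}\log^4k).
\end{align*}
By smoothness again, $\mathcal U_k$, $\mathcal W_k^{-1}$ and $(\mathcal W_k+\mathcal U_k)^{-1}$ converge to their true values at this rate. Finally,
\begin{align*}
\hat g_k-g_k={}&(\hat\vartheta_k-\vartheta_k)^T\mathcal W_k^{-1}(\hat\vartheta_k+\vartheta_k)+\vartheta_k^T(\mathcal W_k^{-1}-\mathcal W^{-1})\vartheta_k\\
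&-y_k^T\big[(\mathcal W_k+\mathcal U_k)^{-1}-(\mathcal W+\mathcal U)^{-1}\big]y_k.
\end{align*}
By~\eqref{eq:growth} and~\eqref{eq:thetarate}, each term is $O(k^{-\gamma}\log^6k)$. This proves~\eqref{eq:main}.\hfill$\square$

\end{document}
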